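\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\s}{{\mathbf S}}

\begin{document}

\title{Tree networks with extensively many adaptable receptive fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tree network with $N$ hidden units, each computing a symmetric Boolean function of $L$ inputs, is studied when learning may also decide which inputs feed which unit. For fixed $L$ the storage capacity per input then grows as $\ln N$. We prove exact formulas for its prefactor and for the quenched entropy. They are of Parisi type, with a hierarchy that is read off from the Fourier spectrum of the Boolean function. A linear part in this function acts as a frozen overlap and keeps the capacity strictly below the information contained in the wiring. For $L=3$ and arbitrary real output couplings the capacity is $0.962\ln N$ with all 16 symmetric functions, but only $0.423\ln N$ with the 14 linearly separable ones. The learning curve for an unknown wiring is a staircase.
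\end{abstract}

\maketitle

How many random associations a neural network can memorize has been treated, since Gardner \cite{Gardner}, as the problem of computing an entropy. For perceptrons much of this program is now rigorous \cite{perc}, and for tree networks there is a large body of replica results \cite{tree}. Rosen-Zvi, Engel and Kanter \cite{REK} introduced a tree with $N\to\infty$ hidden units of fixed fan-in $L$, and found a capacity proportional to the logarithm of the number of Boolean functions available to a unit. As usual they kept the receptive fields fixed. In their limit, however, the Boolean functions carry $O(N)$ bits, whereas the assignment of inputs to hidden units carries about $(L-1)N\log_2N$. How much of this information can be used for storage?

Poirazi and Mel \cite{PM} proposed the wiring of dendritic branches as a reservoir of memory. They and later authors \cite{HLB} estimated its capacity by counting wirings and by simulation. Optimized connectivity has also been studied for the diluted perceptron \cite{BEKS}. Here we determine the Gardner capacity of the rewirable tree exactly, with proofs, and find that counting in general gives the wrong answer. The closest rigorous results concern nonhierarchical random energy models and their perceptron versions \cite{BK,KS}, where a hierarchy likewise emerges in the solution. Those models are built from finitely many layers of independent randomness. In ours all wirings see the same input bits, and every pattern must be stored without error.

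The network has $LN$ binary inputs, with $L\ge3$ fixed. A {\it wiring} $w$ divides them into $N$ disjoint ordered $L$-tuples $\s_i$, the receptive fields, and the output is $\sgn\sum_iJ_iB_i(\s_i)$. As in \cite{REK} the Boolean functions are {\it symmetric}, $B_i(-\s)=-B_i(\s)$. Up to renumbering of the units there are $(LN)!/N!=e^{(L-1)\Lambda+O(N)}$ wirings, where $\Lambda=N\ln N$. We therefore take $P=\lfloor a\Lambda\rfloor$ independent, uniformly distributed patterns $\bxi^\mu$, so that the load per input is
\begin{equation}
\alpha=\frac{P}{LN}\sim\frac{a}{L}\ln N .
\end{equation}
By symmetry all desired outputs may be set to $+1$. We write $Dt=dt\,e^{-t^2/2}/\sqrt{2\pi}$, $H(x)=\int_x^\infty Dt$, $Q=\sqrt{q/(1-q)}$ and
\begin{equation}
G_E(q)=\int Dt\,\ln H(Qt).
\end{equation}
``Typically'' means with probability tending to one as $N\to\infty$. The positive constants $c,C$ do not depend on $N$.

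We first treat the storage problem with all $J_i=1$ and a single function $B$ that depends on all its arguments. The quantity of interest is the number $Z$ of wirings whose field $h_w=N^{-1/2}\sum_iB(\s_i)$ is positive on all patterns.

Expand $B=\sum_A\hat B_A\prod_{l\in A}S_l$, so that $\sum_A\hat B_A^2=1$. For a partition $\rho$ of $\{1,\dots,L\}$ let the rank $r(\rho)$ be $L$ minus the number of parts. Let the weight $v(\rho)$ be the sum of $\hat B_A^2$ over the sets $A$ lying inside a part. Only the one-part partition has weight 1, because a sum of nonconstant functions of disjoint variables takes at least three values.

Start from the partition $\pi_0$ into singletons, and choose $\pi_j$ among the strict coarsenings of $\pi_{j-1}$ so as to maximize $\lambda_j=d_j/b_j$, where
\begin{equation}\label{chain}
d_j=v(\pi_j)-v(\pi_{j-1}),\quad b_j=r(\pi_j)-r(\pi_{j-1}).
\end{equation}
Ties are resolved in favor of fewer parts. This construction is known from the theory of principal partitions \cite{Nar}. It reaches the one-part partition after some number $k$ of steps, and maximality gives $\lambda_1\ge\dots\ge\lambda_k>0$. Put $q_j=v(\pi_j)$ and $d_0=q_0$. Thus $q_0$ is the weight of the linear part of $B$.

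Let $z_0,\dots,z_k$ be independent centered Gaussians with variances $d_0,\dots,d_k$, and let $\E_j$ average over $z_j$. For a function $\varphi$ and $0<m_1\le\dots\le m_k\le1$ define
\begin{gather}
X_k=\varphi\Big(\sum_jz_j\Big),\quad X_{j-1}=\frac1{m_j}\ln\E_je^{m_jX_j},\nonumber\\
\Phi_\varphi(m)=\sum_{j=1}^k\frac{b_j}{m_j}+a\,\E X_0 .\label{Phi}
\end{gather}
The storage problem corresponds to $e^\varphi=\theta$, the indicator of the positive axis, and for this choice we write $\Phi(m)$. With the same choice set
\begin{equation}\label{ac}
s(a)=\inf_{m:\,m_k=1}\Phi(m),\quad a_c=\inf_{m:\,m_k=1}\frac{\sum_jb_j/m_j}{|\E X_0|}.
\end{equation}
Our main result is the following.

(I) {\it For $a<a_c$ the entropy $\Lambda^{-1}\ln Z$ converges in probability to $s(a)>0$. For $a>a_c$ typically $Z=0$.}

We call $B$ a {\it one-step} function if $k=1$, that is, if $v(\rho)-q_0\le(1-q_0)\,r(\rho)/(L-1)$ for all $\rho$. In this case
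\begin{equation}\label{one}
s(a)=L-1+a\,G_E(q_0),\quad a_c=\frac{L-1}{|G_E(q_0)|}.
\end{equation}
Every permutation invariant $B$ is one-step, since the nonlinear weight inside a set of $n$ arguments is convex in $n$ and vanishes at $n=1$. For any $B$, the choice $m_j=1$ shows that (\ref{one}) is an upper bound. As $\ln H$ is strictly concave, the counting bound $(L-1)/\ln2$ is missed whenever $q_0>0$.

The further steps are needed in general. Let $B$ be $S_1S_2S_3$ with its sign reversed when $S_4=\dots=S_L$. For large $L$ one has $q_0=0$, $k=2$, $b_1=2$ and $d_2\le2^{6-L}$. Taking $m_1=L^{-2}$ in (\ref{ac}) gives $\limsup_{L\to\infty}a_c\le2/\ln2$, while (\ref{one}) would diverge.

The proof of (I) rests on three estimates. A {\it refinement} $u$ of $w$ is a choice of a partition $\rho_i$ of each receptive field, and $r(u)=\sum_ir(\rho_i)$. A wiring has only $e^{O(N)}$ refinements. Intersecting its receptive fields with those of another wiring $w'$ gives the refinement $w\wedge w'$. If we distribute the $LN-r(u)$ parts of $u$ over $N$ units, order each receptive field and divide by $N!$, we obtain the first estimate,
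\begin{equation}\label{count}
\#\{w':w\wedge w'=u\}\le e^{(L-1)\Lambda+O(N)}N^{-r(u)}.
\end{equation}

Give the monomial $A$ the {\it level} $j$ if $\pi_j$ is the first partition with a part containing $A$. This splits $h_w=y_0+\dots+y_k$ into orthogonal terms of variances $d_j$. Let $y_j^u$ consist of the monomials of $y_j$ that lie inside parts of $u$, and let $t_j(u)$ be its variance. The second estimate is
\begin{equation}\label{rank}
\frac{r(u)}N\ge\sum_{j=1}^k\frac{t_j(u)}{\lambda_j}.
\end{equation}
It suffices to check it for a single partition $\rho$. The partition $\rho\wedge\pi_j$ arises from $\rho\wedge\pi_{j-1}$ by $n_j$ mergers of two parts, with $\sum_jn_j=r(\rho)$. Applied to $\pi_{j-1}$, the same mergers raise its rank by at most $n_j$ and its weight by at least $t_j$. Hence $t_j\le\lambda_jn_j$ by the maximality of $\lambda_j$.

The third estimate is a Gaussian approximation, which we derive by the Stein kernel method \cite{Stein}. A {\it partial field} is a sum of some of the monomials of one $h_w$. Let $Y=(Y_1,\dots,Y_n)$ be partial fields of arbitrary wirings, and let $g$ be a centered Gaussian vector with the same covariance. Suppose that the absolute values of the second derivatives of $\Psi$ sum to at most $D_2$ everywhere, and those of the third derivatives to at most $D_3$. Then
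\begin{equation}\label{clt}
|\E\Psi(Y)-\E\Psi(g)|\le C\,\frac{D_2\sqrt{\ln2n}+D_3}{\sqrt N},
\end{equation}
with $C$ depending only on $L$.

To see this, let $\nabla_xF$ be half the difference between $F$ and its value with input $x$ flipped. Let $\tilde Y_l$ be $Y_l$ with each monomial divided by its degree. Parseval's identity gives $\E\,Y_lF=\sum_x\E\,\nabla_x\tilde Y_l\nabla_xF$. Both $\nabla_xY_l$ and $\nabla_x\tilde Y_l$ are $O(N^{-1/2})$, so Taylor's formula yields
\begin{multline*}
\frac d{dt}\E\Psi(\sqrt t\,Y+\sqrt{1-t}\,g)\\
=\frac12\sum_{l,l'}\E(\Gamma_{ll'}-\E\Gamma_{ll'})\partial_l\partial_{l'}\Psi+O\Big(\frac{D_3}{\sqrt N}\Big),
\end{multline*}
where $\Gamma_{ll'}=\sum_x\nabla_x\tilde Y_l\nabla_xY_{l'}$ has mean $\E Y_lY_{l'}$. We now use McDiarmid's inequality \cite{BLM}: a function that changes by at most $c_x$ with its $x$th independent argument deviates from its mean by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/\sum_xc_x^2)$. One flip affects at most $2L$ terms of $\Gamma_{ll'}$, each by $O(1/N)$. A union bound therefore gives $\E\max_{l,l'}|\Gamma_{ll'}-\E\Gamma_{ll'}|\le C\sqrt{\ln(2n)/N}$, which proves (\ref{clt}).

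We call a function {\it smooth} if it is bounded together with its first three derivatives. By (\ref{clt}), averages of smooth functions of a fixed number of partial fields are Gaussian up to $o(1)$, uniformly in the wirings. Moreover, let $\eta>0$ be arbitrarily small. Since $N=o(\Lambda)$, McDiarmid's inequality shows that any $e^{O(N)}$ sums of uniformly bounded functions over the patterns are typically all within $\eta\Lambda$ of their means. We refer to this as {\it uniform self-averaging}.

We now soften the constraints. For smooth $\varphi$ let $Z_\varphi=\sum_w\exp\sum_\mu\varphi(h_w(\bxi^\mu))$. We claim that, in probability and in the mean,
\begin{equation}\label{soft}
\frac1\Lambda\ln Z_\varphi\to\min_{0<m_1\le\dots\le m_k\le1}\Phi_\varphi(m).
\end{equation}

For the upper bound fix $m$ and put $g_j=e^{m_j(X_j-X_{j-1})}$, so that $\E_jg_j=1$. Let $A_j(w)$ be the sum over the patterns of $\ln(g_1\cdots g_j)$, evaluated at $(y_0,\dots,y_j)$. By (\ref{clt}), $\E e^{A_j}=e^{o(\Lambda)}$. Call the position of an input in its $L$-tuple its {\it color}. The fields $y_0,\dots,y_j$ are determined by the colors and by the grouping of the inputs according to $\pi_j$, for which there are at most $L^{LN}(N!)^{r(\pi_j)}$ choices. By Markov's inequality, typically $A_j(w)\le(r(\pi_j)+\eta)\Lambda$ for all $w$ and $j$, and also $\sum_we^{A_k}\le e^{(L-1+\eta)\Lambda}$. Now
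\[
\sum_\mu\varphi=\sum_\mu X_0+\sum_{j=1}^{k-1}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)A_j+\frac{A_k}{m_k}.
\]
The first sum on the right is uniformly self-averaging, and $\sum_we^{A_k/m_k}\le(\sum_we^{A_k})^{1/m_k}$. Thus typically $\ln Z_\varphi\le(\Phi_\varphi(m)+C\eta)\Lambda$.

For the lower bound let $m$ be a minimizer, which exists because $\Phi_\varphi\to\infty$ as $m_1\to0$. The product $f=g_1\cdots g_k$ is a smooth probability density with respect to the law of $z$, and it is bounded away from zero. With $K_j=\E f\ln g_j$, differentiation of (\ref{Phi}) gives $\partial\Phi_\varphi/\partial m_j=(aK_j-b_j)/m_j^2$.

A {\it run} is a maximal interval of indices on which $m_j$ is constant. The $m_j$ in an initial segment of a run can be lowered together. Hence
\begin{equation}\label{kkt}
\sum_j(aK_j-b_j)\le0
\end{equation}
on every such segment. A whole run with $m_j<1$ can also be raised, and for it equality holds. Since $\E f\varphi=\E X_0+\sum_jK_j/m_j$, these equalities give
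\begin{equation}\label{value}
\Phi_\varphi(m)=L-1+a\,\E f(\varphi-\ln f).
\end{equation}

Two wirings may overlap in ways that ignore the hierarchy, so (\ref{kkt}) must be extended. Split $z_j=z_j'+z_j''$ into independent Gaussians of variances $t_j$ and $d_j-t_j$, with $t_0=d_0$, and put $f_t(z')=\E_{z''}f(z'+z'')$. Then
\begin{equation}\label{ent}
a\,\E f_t\ln f_t\le\sum_{j=1}^k\frac{t_j}{\lambda_j}.
\end{equation}

Indeed, $\E f_t\ln f_t$ is the relative entropy of $z'$ under the law tilted by $f$. Decompose it run by run with the chain rule; $z_0$ contributes nothing. By convexity each term can only grow if we condition on the earlier $z''$ as well as on the earlier $z'$. Given these, the density of the variables in a run is a function $F$ of their sum alone, because the product of the $g_j$ telescopes. Write this sum as the end point of a Brownian motion $W$, and let $F_\tau(x)=\E[F\,|\,W_\tau=x]$. The run then contributes at most $\kappa(\sum t_j)$, where the sum is over the run and $\kappa(\tau)=\E F_\tau\ln F_\tau$ includes the tilted average over the earlier variables. By It\^o's formula \cite{Lehec},
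\begin{equation}\label{ito}
\kappa'(\tau)=\tfrac12\,\E\,(\partial_xF_\tau)^2/F_\tau .
\end{equation}
Both $F_\tau$ and $\partial_xF_\tau$ are martingales and $x^2/y$ is jointly convex, so $\kappa$ is convex. We have $\kappa(0)=0$, and $\kappa(\sum d_j)=\sum K_j$ for every initial segment of the run. By (\ref{kkt}), $a\kappa$ therefore lies below the polygon through the origin and the points $(\sum d_j,\sum b_j)$. The slopes $1/\lambda_j$ of this polygon are nondecreasing, so its value at $\sum t_j$ is at most $\sum t_j/\lambda_j$. Summing over the runs proves (\ref{ent}).

We can now apply a truncated second moment argument, in the spirit of \cite{BK,MNSZ}. Fix the colors, which leaves $(N!)^{L-1}$ wirings. For a refinement $u$ of $w$ put
\[
R_w=\prod_\mu f(y(\bxi^\mu)),\quad R_u=\prod_\mu f_{t(u)}(y^u(\bxi^\mu)).
\]
Call $w$ {\it good} if $R_u\le N^{r(u)}e^{\eta\Lambda}$ for all its refinements and if $\sum_\mu(\varphi-\ln f)\ge P\,\E f(\varphi-\ln f)-\eta\Lambda$. Under the law tilted by $R_w$ the patterns are still independent. By (\ref{rank}), (\ref{clt}), (\ref{ent}) and uniform self-averaging, $w$ is typically good under this law. The sum $R$ of $R_w$ over the good wirings thus has mean $e^{(L-1)\Lambda+o(\Lambda)}$.

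Let $w\wedge w'=u$. As the colors agree, the two wirings share exactly the monomials in $y^u$, with the same coefficients and levels. Their other monomials are mutually orthogonal. With $z'''$ an independent copy of $z''$, (\ref{clt}) gives
\[
\E\frac{R_wR_{w'}}{R_u}=\Big[\E\frac{f(z'+z'')f(z'+z''')}{f_t(z')}+o(1)\Big]^P,
\]
and the Gaussian average equals $\E f_t=1$. The pair therefore contributes at most $N^{r(u)}e^{\eta\Lambda+o(\Lambda)}$ to $\E R^2$. The factor $N^{r(u)}$ cancels against (\ref{count}), leaving $\E R^2\le(\E R)^2e^{\eta\Lambda+o(\Lambda)}$.

By the Cauchy--Schwarz inequality, $R\ge\E R/2$ with probability at least $e^{-2\eta\Lambda}$. On this event (\ref{value}) and goodness give $\ln Z_\varphi\ge(\Phi_\varphi(m)-2\eta)\Lambda$. One pattern changes $\ln Z_\varphi$ by a bounded amount, so McDiarmid's inequality forces $\E\ln Z_\varphi\ge(\Phi_\varphi(m)-C\sqrt\eta)\Lambda$. It also gives concentration around the mean, and (\ref{soft}) follows.

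It remains to pass to storage without errors. For small $\gamma>0$ choose a smooth nondecreasing $\varphi$ that equals $\ln\gamma$ for $h\le-\gamma$ and $0$ for $h\ge0$. Then $Z\le Z_\varphi$, and $\Phi_\varphi(m)\to\Phi(m)$ as $\gamma\to0$ by dominated convergence. This proves the upper bound on the entropy in (I). For $a>a_c$ some $\Phi(m)$ is negative, so typically $Z<1$, that is, $Z=0$.

For $a<a_c$ we have $s(a)\ge(1-a/a_c)(L-1)>0$, and
\begin{equation}\label{hom}
\Phi_\varphi(m)\ge\Phi(m)=\Phi(m/m_k)/m_k\ge s(a).
\end{equation}
Following an idea used for the Ising perceptron \cite{Tal}, we show that one more pattern rarely destroys a large set of solutions. Fix $0<\delta<s(a)$. Let $\nu$ be a probability measure on wirings with all atoms at most $e^{-\delta\Lambda}$, and let $p=\nu\{w:h_w(\bxi)>0\}$ for a new pattern $\bxi$. We claim that, uniformly in $\nu$,
\begin{equation}\label{tail}
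\Pb(p<e^{-t})\le Ce^{-ct}\quad\text{for }2\le t\le N^{1/4}.
\end{equation}

Draw $n=\lfloor e^{t/2}\rfloor$ wirings independently from $\nu$. By (\ref{count}), except with probability $n^2e^{-\delta\Lambda/3}$, any two of them differ in at least $\delta N/(2L)$ receptive fields, regarded as sets. Each such receptive field contains a monomial that the other wiring lacks, so $\E(h_w-h_{w'})^2\ge c$. By Sudakov's inequality \cite{BLM}, $n$ centered Gaussian variables separated in this way have expected maximum at least $c\sqrt{\ln n}$. Apply (\ref{clt}) to $\Psi=t^{-1}\ln\sum_le^{tY_l}$, which is within $1/2$ of the maximum and has $D_2\le2t$ and $D_3\le6t^2$. We obtain $\E\max h_w\ge c\sqrt t-C$ for our $n$ wirings.

One flip changes this maximum by at most $2/\sqrt N$. By McDiarmid's inequality it is positive except with probability $Ce^{-ct}$. Averaging over the wirings drawn gives $\E(1-p)^n\le Ce^{-ct}$. Since $(1-p)^n\ge1/2$ when $p<e^{-t}$, this proves (\ref{tail}). In particular $\ell=\min(\ln(1/p),L\Lambda)$ satisfies $\E\ell^2\le C$.

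Now replace $e^\varphi$ by $\theta$ one pattern at a time, and follow $T=\max(\ln Z',\delta\Lambda)\le L\Lambda$, where $Z'$ is the current partition function. If the partition function without pattern $\mu$ is below $e^{\delta\Lambda}$, this pattern does not affect $T$. Otherwise the Gibbs measure without it qualifies as $\nu$, because all weights are at most one. Adding the pattern as a hard constraint then lowers $T$ by at most $\ell$. Making it hard instead of soft lowers $T$ by at most $\min(\ell,\Delta/p)$, where $\Delta$ is the $\nu$-average of $e^\varphi-\theta$.

For large $N$ the central limit theorem gives $\E\Delta\le2\gamma$. Distinguishing $\ell>t$ from $\ell\le t$, we find a mean loss per pattern of at most $C/t+2\gamma e^t$. For $t=\frac12\ln(1/\gamma)$ this vanishes as $\gamma\to0$. By (\ref{soft}) and (\ref{hom}), the final value $T=\max(\ln Z,\delta\Lambda)$ obeys $\liminf\E T/\Lambda\ge s(a)$. The Efron--Stein inequality \cite{BLM} bounds its variance by the sum of the mean squared changes caused by deleting one pattern, hence by $CP=o(\Lambda^2)$. Since $\delta<s(a)$, the proof of (I) is complete.

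We turn to the full model of \cite{REK}. Along with the wiring, learning may now choose each $B_i$ from a set $\mathcal B$ of symmetric functions and each $J_i$ from the real numbers.

(II) {\it Let $q<1$ be the smallest linear weight $q_0$ in $\mathcal B$. For $a>(L-1)/|G_E(q)|$ typically no network stores the patterns. If $q$ is attained by a one-step function, this value is the exact capacity, for Ising and for continuous couplings alike.}

The second statement follows from the first and (\ref{one}). To prove the first, normalize $\sum_iJ_i^2=1$ and round each $J_i$ to a multiple $J_i'$ of $\delta/\sqrt N$, with a new small $\delta$. This leaves $e^{(L-1)\Lambda+O(N)}$ networks. For fixed wiring and functions the hidden units $\tau_i$ are independent signs, so $\E\exp[(\sum_ie_i\tau_i)^2/4]\le\sqrt2$ for every unit vector $e$. A union bound over wirings, functions and a $1/2$-net of the sphere shows that typically all matrices $(\tau_i^\mu)$ have norm at most $C\sqrt P$. A solution therefore has a rounded field $h'=\sum_iJ_i'\tau_i$ with
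\begin{equation}\label{round}
\sum_\mu\varphi(h'(\bxi^\mu))\ge-C_\gamma\delta P .
\end{equation}

Write $h'=Y+y_0+y_1$. Here $Y$ is the contribution of the $O(\sqrt N)$ units with $|J_i'|>N^{-1/4}$, while $y_0$ and $y_1$ are the linear and nonlinear parts of the other units. Their variances obey $d_0\ge d_1q/(1-q)$. The pair $(y_0,y_1)$ is independent of $Y$, and by Lindeberg's theorem it is uniformly close in law to a pair $(z_0,z_1)$ of independent Gaussians.

Put $\psi(x)=\ln\E_1e^{\varphi(x+z_1)}$. As before, Markov's inequality shows that typically $\sum_\mu[\varphi(h')-\psi(Y+y_0)]\le(L-1+\eta)\Lambda$ for all rounded networks. The coefficients of $y_0$ form a bounded vector in a lattice of mesh $2^{-L}\delta/\sqrt N$. Hence there are only $e^{O(N)}$ triples $(Y,y_0,d_1)$, and uniform self-averaging gives
\begin{equation}\label{up2}
\frac1\Lambda\sum_\mu\varphi(h')\le L-1+a\,\E\psi(Y+z_0)+3\eta .
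\end{equation}

As $\gamma\to0$, the supremum of $\E\psi(Y+z_0)$ over networks is at most $G_E(q)+o(1)$. To check this, pass to a subsequence along which $d_0$, $d_1$ and the law of $Y$ converge. The limit of $Y$ is symmetric, and its variance is preserved because $Y$ is uniformly sub-Gaussian. If $d_1\to0$, Fatou's lemma gives $\E\psi\to-\infty$. Otherwise it gives the bound $\E\ln H(-(Y+z_0)/\sqrt{d_1})$. The argument of $H$ is distributed as $Qt$ plus an independent centered variable, so by the concavity of $\ln H$ this bound is at most $G_E(q)$. Choosing first $\gamma$ and then $\delta$ and $\eta$ small, we find that (\ref{up2}) contradicts (\ref{round}). This proves (II).

Suppose that all symmetric functions are admissible. For odd $L$ the parity is one-step with $q_0=0$. For even $L\ge6$ so is $S_1\cdots S_L\,\sgn(S_1+S_2+S_3)$, which has three monomials of degree $L-1$ and one of degree $L-3$, all of weight $1/4$. For $L\neq4$ the capacity is thus $\alpha_c\sim(1-1/L)\log_2N$.

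Hidden perceptrons do markedly worse. For $L=3$ the smallest linear weight is $3/4$, attained by the majority, and quadrature gives $G_E(3/4)\cong-1.575$. Hence
\begin{equation}
\frac{\alpha_c}{\ln N}\to
\begin{cases}
0.962&\text{all 16 functions,}\\
0.423&\text{the 14 separable ones.}
\end{cases}
\end{equation}
The ratio is $0.44$, against roughly $\ln14/\ln16\cong0.95$ for fixed wiring \cite{REK}.

For every $L$ a symmetric linearly separable function has $q_0\ge1/2$ \cite{GL}. Since $G_E$ is decreasing and $G_E(1/2)=-1$, hidden perceptrons can never use more than the fraction $\ln2$ of the information in the wiring. For the majority of $L\to\infty$ inputs, $L$ odd, $q_0\to2/\pi$ and (\ref{one}) gives $\alpha_c/\ln N\to0.819$. By (II) this limit is optimal among perceptrons if the conjectured bound $q_0\ge2/\pi$ \cite{BKS} holds.

The same hierarchy governs generalization. Return to a single function $B$ with $J_i=1$, and let the outputs be produced by a teacher with a uniformly random wiring $w^*$. The student is drawn uniformly from the $V$ wirings that reproduce the examples. Define
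\begin{equation}
U(q)=-2\int Dt\,H(Qt)\ln H(Qt),\quad U(1)=0.
\end{equation}

(III) {\it If $j\in\{0,\dots,k\}$ is the unique minimizer of $r(\pi_j)+aU(q_j)$, the generalization error converges in probability to $\varepsilon=(\arccos q_j)/\pi$.}

Denote the minimum by $I$. The function $U(t)$ is the conditional entropy of $\sgn W_1$ given $W_t$. It equals $\ln2-\kappa(t)$ for $F=2\theta$, and it is strictly concave by (\ref{ito}), since $\partial_xF_t/F_t$ is not constant in $x$. Let $M$ be the polygon through the points $(q_i,r(\pi_i))$. Then $M+aU$ attains its minimum $I$ on $[q_0,1]$ only at $q_j$.

We first bound $V$ from below. Given the inputs, the probability of the observed outputs is $V$ divided by the number of wirings. Except with probability $e^{-N}$, it is at least $e^{-N}$ times their probability under any other prescribed law. For that law, pick one of the at most $e^{r(\pi_j)\Lambda+O(N)}$ possible fields $y_0+\dots+y_j$ at random. Then generate the outputs from this field with a fixed smooth positive kernel whose Gaussian cross entropy is at most $U(q_j)+\eta$. The term belonging to the teacher's own field shows that typically $\ln V\ge(L-1-I-C\eta)\Lambda$.

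Next we classify the students by $u=w^*\wedge w$ and by the overlap $q=\E h_wh_{w^*}$. There are $e^{O(N)}$ classes. Let $y=\sum_iy_i^u$ be the corresponding part of the teacher's field, and let $t$ be its variance. By (\ref{rank}), $r(u)\ge NM(t)$. The field $h_w$ is orthogonal to $h_{w^*}-y$. Also $q=\beta t$ with $|\beta|\le2^L$, because nonzero Fourier coefficients have modulus at least $2^{-L}$. In the Gaussian approximation, therefore,
\[
h_{w^*}=y+\sqrt{1-t}\,z,\quad h_w=\beta y+\sqrt{1-\beta^2t}\,z',
\]
with independent standard Gaussians $z,z'$.

The indicator of equal outputs is at most $\chi=\sum_\pm e^{\varphi(\pm h_w)+\varphi(\pm h_{w^*})}$. Put $\psi(y,h_{w^*})=\ln\E_{z'}\chi$. In each class apply Markov's inequality to $\sum_w\prod_\mu\chi e^{-\psi}$, and uniform self-averaging to $\sum_\mu\psi$. By (\ref{count}) and (\ref{clt}), typically every class contains at most
\[
\exp\{[L-1-M(t)+a\,\E\psi+3\eta]\Lambda\}
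\]
students that reproduce the examples.

Let $\gamma\to0$ along a convergent sequence $(t,\beta)$. By Fatou's lemma, $\liminf(-\E\psi)$ is at least the cross entropy between the teacher's and the student's output given $y$. This is at least $U(t)$. Equality requires the two conditional laws to agree, and then $\E\,y\sgn h_w=\E\,y\sgn h_{w^*}$, which means $q=t$. By compactness, for every $\delta>0$ the students with $|q-q_j|\ge\delta$ number at most $e^{(L-1-I-c)\Lambda}$, a negligible fraction of $V$. Hence $q\to q_j$, and (\ref{clt}) gives (III).

The learning curve is thus a staircase, of the kind found for planted subgraphs in \cite{LPRZ}. For a one-step function it has a single jump, to perfect generalization at $a=(L-1)/U(q_0)$. For the majority with $L=3$ the error stays at $0.230$ up to $\alpha\cong1.87\ln N$.

To summarize, adaptable receptive fields raise the capacity per input of a tree with extensively many hidden units from a constant to a multiple of $\ln N$. The prefactor (\ref{ac}) is set by the Fourier spectrum of the hidden units, and in the cases covered by (II) neither the number of available functions nor the precision of the output couplings enters it. Our results concern the leading order and the existence of solutions. We have not determined how closely an efficient rewiring rule can approach them, nor the exact capacity of sets $\mathcal B$ whose smallest linear weight is not attained by a one-step function.

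\end{document}
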